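\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lift-or-Drop Training:\\ Linear Convergence for Every Convex Loss, up to a Few Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch-Expansion Training relies on an inner optimizer that halves the error in a constant number of passes over once-shuffled data. For known optimizers this constant grows with a condition number or with the dimension. We show that it can be an absolute constant for all Lipschitz convex losses, smooth or not, if the weights of a few examples may be changed. Given $N$ shuffled examples in dimension $d$, our method makes $O(\log(1/\epsilon))$ sequential passes and returns an $\epsilon$-minimizer of a reweighted objective. The total change of weight is $\Ot(d^{11/2})$ out of $N$, and the memory depends only polylogarithmically on $N$. The Lipschitz constant and the regularization enter only through logarithms. With random access and $N\ge d^2$, a change of $\Ot(d^{3/2})$ suffices for $\Ot(N)$ data accesses. Both concessions are necessary for black-box methods with few passes: the change must be $\tilde\Omega(d)$, and on unshuffled data it must grow nearly linearly with $N$.
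\end{abstract}

\section{Introduction}

Optimizers that reach error $\epsilon$ at a cost proportional to $\log(1/\epsilon)$ come in two kinds. Gradient methods and their variance-reduced versions need smooth losses and pay for a condition number. Cutting-plane methods accept any convex loss, but read the whole dataset about $d$ times to halve the error. With tiny regularization and many features, neither guarantee says that training takes a small number of passes.

This gap is central to the Batch-Expansion Training (BET) framework of Derezi\'nski, Mahajan, Keerthi, Vishwanathan and Weimer \cite{bet}. BET shuffles the data once, reads it sequentially, and optimizes on growing prefixes until the optimization error meets the estimation error. It uses $\Ot(\kappa/(\lambda\epsilon))$ data accesses, where $\lambda$ is the regularization and $\kappa$ is the number of passes in which the inner optimizer reduces the error by a constant factor. Its authors expect $\kappa$ to be a small constant on most problems. We ask what can prevent it from being a constant on all of them.

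The answer is a small set of examples. We measure error as numerical analysts often do, by how much the input must change for the output to be correct. Here the input is a dataset and the change is a reweighting. Our main result, Theorem~\ref{thm:main}, says that $O(\log(1/\epsilon))$ sequential passes solve any convex problem to accuracy $\epsilon$, after a reweighting whose size depends only polylogarithmically on $N$. For comparison, training on a random half of the data already misplaces a median by about $\sqrt N$ examples.

The method keeps an affine lower bound on each loss and examines how loose these bounds are at a candidate model. If the slack is spread over many examples, a short block of shuffled data reveals it. A whole run of a cutting-plane method then fits into one pass, and the lower bounds can be \emph{lifted}. If the slack sits on few examples, we \emph{drop} them and adjust a few other weights, so that the progress made so far is kept.

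Theorem~\ref{thm:random} gives a much smaller reweighting when random access is available. Theorem~\ref{thm:lower} shows that this bound is within $\Ot(\sqrt d)$ of optimal, and that sequential methods cannot do without the shuffle.

\section{Related Work}

The principle of optimizing only down to the estimation error is analyzed in \cite{bb}. Methods with growing samples \cite{bet,dynasaga,adanewton,frostig} turn it into data-access bounds, under assumptions on curvature or on the inner optimizer. Variance reduction \cite{svrg,sdca,miso} converges linearly for smooth losses at a rate set by the condition number, and \cite{reuse} shows how such methods can reuse their samples. Bundle methods \cite{bmrm} handle non-smooth losses with one pass per cut. Subsampled cuts \cite{bl} are cheaper but introduce sampling error. The condition-free method of \cite{dong} improves on $\Ot(Nd)$ evaluations when each loss depends on few coordinates. For linear programs, interior-point methods need $\Ot(\sqrt d)$ iterations \cite{ls}.

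The closest earlier results measure error in examples for particular problems. For quantiles this is the rank error, studied for random-order streams in \cite{mp,gm}. For linear programs, the solution of a random sample violates few constraints \cite{clarkson}, a fact used by streaming algorithms whose pass count grows with $d$ \cite{akz}. For least squares, down-weighting a few rows makes uniform sampling effective \cite{uniform}. We know of no earlier guarantee of this kind for sums of general convex losses. Unlike slack constraints, all terms of a sum may pull on the optimum, and their sampling noise has to be cancelled.

Several of our tools are borrowed. Per-example lower bounds appear in \cite{sdca,miso}. Lemma~\ref{lem:cut} is a soft center-of-gravity argument \cite{bv}, akin to small-loss regret bounds (see \cite{sakaue} for recent work on those). Lemma~\ref{lem:enclose} adapts outlier removal and online row selection \cite{dv,online,wy}. The linear corrections are calibration in the sense of survey sampling \cite{ds}, and we control data reuse by description length as in \cite{dwork}. The lower bound combines chains \cite{ws} with a wall function \cite{wall}.

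\section{Lift-or-Drop Training}

Let $\ell_1,\dots,\ell_N:\R^d\to\R$ be convex and $L$-Lipschitz. For weights $\omega\in\R_+^N$ define
\[
f_\omega(w)\triangleq\frac1N\sum_{i=1}^N\omega_i\ell_i(w)+\frac\lambda2\|w\|^2 .
\]
The training objective is $\hat f\triangleq f_{\mathbf 1}$, with minimizer $\hat w$ and optimization error $\hat g\triangleq\hat f-\hat f(\hat w)$. Regularized linear prediction is a special case.

\subsection{Measuring error in examples}

\begin{definition}
A model $w$ is a \emph{$(k,\epsilon)$-solution} if there is $\omega\in[0,2]^N$ with
\[
\|\omega-\mathbf 1\|_1\le k\qquad\text{and}\qquad f_\omega(w)\le\min f_\omega+\epsilon .
\]
\end{definition}

For the losses $|w-x_i|$ and $\lambda,\epsilon\to0$, this asks for a point within $O(k)$ ranks of the median. In general it says that any advantage a competitor has over $w$ is accounted for by $k$ examples.

\begin{proposition}\label{prop:forward}
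Let $w$ be a $(k,\epsilon)$-solution with $k\le N$ an integer. For every $u$,
\[
\hat f(w)-\hat f(u)\le\epsilon+\frac1N\max_{|I|=k}\sum_{i\in I}|\ell_i(w)-\ell_i(u)| .
\]
In particular, suppose the losses are $1$-Lipschitz in some seminorm $|\cdot|_*$ and $\hat g(w)\ge\frac\sigma2|w-\hat w|_*^2$. Then $\hat g(w)\le2\epsilon+2k^2/(\sigma N^2)$.
\end{proposition}
\begin{proof}
We have $\hat f(w)-\hat f(u)=f_\omega(w)-f_\omega(u)+\frac1N\sum_i(1-\omega_i)(\ell_i(w)-\ell_i(u))$, and $|1-\omega_i|\le1$. This gives the first claim. With $u=\hat w$ it yields
$\hat g(w)\le\epsilon+\frac kN\sqrt{2\hat g(w)/\sigma}\le\epsilon+\frac12\hat g(w)+k^2/(\sigma N^2)$.
\end{proof}

One may always take $|\cdot|_*=L\|\cdot\|$ and $\sigma=\lambda/L^2$. The bound also holds in whichever geometry suits the data best, and the algorithm need not know that geometry.

\subsection{Anchors, lifts and drops}\label{sec:frame}

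Replacing $\ell_i(w)$ by $\frac{\lambda}{L^2}(\ell_i(Lw/\lambda)-\ell_i(0))$, we assume from now on that $L=\lambda=1$ and $\ell_i(0)=0$. Thus $\epsilon$ is measured in units of $L^2/\lambda$. Fix $\epsilon,\delta\in(0,\frac12]$ and put
\[
\Lambda\triangleq\log\frac{Nd}{\epsilon\delta},\qquad T\triangleq\lceil\log_2(1/\epsilon)\rceil,\qquad p\triangleq d+1 .
\]
The notation $\Ot$ hides powers of $\Lambda$, and $\|x\|_M^2\triangleq x^\top Mx$. We identify an affine function on $\R^d$ with its coefficient vector in $\R^p$.

Each example has an \emph{anchor} $a_i$, which is a convex combination of tangent planes of $\ell_i$ at points of norm at most $4$. Its \emph{slack} is $D_i\triangleq\ell_i-a_i\ge0$. Define
\[
q(w)\triangleq\frac12\|w\|^2+\frac1N\sum_i\omega_ia_i(w),\qquad V\triangleq\min q,\qquad\text{so that}\quad f_\omega=q+\frac1N\sum_i\omega_iD_i\ge V .
\]
Let $r_{i,w}$ be the tangent plane of $\ell_i$ at $w$ minus $a_i$. It is affine, and $r_{i,w}(w)=D_i(w)$.

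Some bounds will be used throughout. Tangent planes at $\|w\|\le4$ have slope of norm at most $1$ and intercept in $[-8,0]$. Hence $\|a_i\|,\|r_{i,w}\|\le9$, and $r_{i,w}$ has slope of norm at most $2$. If $\omega\in[0,2]^N$, the minimizer of $q$ has norm at most $2$. Consequently:
\begin{quote}
(P) Adding to $q$ an affine function of norm $\xi\le1$ changes $V$, and each value $q(w)$ with $\|w\|\le4$, by at most $5\xi$.
\end{quote}

The algorithm holds a model $\bar w$ and a number $\Gamma$ with $f_\omega(\bar w)\le V+\Gamma$. Put $g\triangleq\Gamma/64$. A \emph{round} is \emph{successful} if it achieves one of the following.
\begin{itemize}
\item A \emph{lift} changes the anchors, but not the weights, and raises $V$ by at least $g/24$.
\item A \emph{drop} changes $\omega$ and $\bar w$ so that $f_\omega(\bar w)\le V+\Gamma/2$. Then $\Gamma$ is halved.
\end{itemize}
Since $V\le f_\omega(\bar w)$, at most $64\cdot24$ lifts can occur in a row. Starting from $\Gamma=1$, we reach $\Gamma\le\epsilon$ after $T$ drops and at most $R\triangleq1537\,T$ successful rounds.

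Algorithm~\ref{alg} shows the outline. A point is \emph{central} for a density if every closed halfspace containing it has mass at least $1/4$. The mean of a log-concave density is central, since such halfspaces have mass at least $1/e$ \cite{lv}. The number $J=O(d\Lambda)$ is fixed in Lemma~\ref{lem:cut}. Every probed point has $q(w_j)\le V+g$, and hence $\|w_j\|\le3$.

\begin{algorithm}[h]
\caption{Lift-or-Drop Training}\label{alg}
\begin{algorithmic}
\STATE $\omega\leftarrow\mathbf 1$, \ $a_i\leftarrow$ tangent plane of $\ell_i$ at $0$, \ $\bar w\leftarrow0$, \ $\Gamma\leftarrow1$
\WHILE{$\Gamma>\epsilon$ and fewer than $R$ rounds have been run}
\STATE $g\leftarrow\Gamma/64$; compute $q$ and $V$; \textsc{Prepare}
\FOR{$j=1..J$}
\STATE $w_j\leftarrow$ a central point of the density $\propto\exp\big(-\frac1g\big[Jq+\sum_{l<j}(A_l)_+\big]\big)$
\STATE \textbf{if} $q(w_j)>V+g$ \textbf{then} leave the \textbf{for} loop
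\STATE $A_j\leftarrow\textsc{Probe}(w_j)$ \hfill (an affine function)
\STATE \textbf{if} $A_j(w_j)<g$ \textbf{then} \textsc{Drop}, halve $\Gamma$, and start the next round
\ENDFOR
\STATE \textsc{Lift}, using $\theta_j\in[0,1]$ that maximize $\min_w\big(q+\frac1J\sum_j\theta_jA_j\big)(w)$
\ENDWHILE
\RETURN $\bar w,\ \omega$
\end{algorithmic}
\end{algorithm}

\subsection{Sequential rounds}\label{sec:seq}

We now implement a round with three passes. A probe sees only two short blocks, but a lift must update all anchors by a rule that ignores the position of an example. Otherwise the blocks would stop being representative in later rounds. To make this transfer possible we first clip unusually long vectors.

Put $\rho\triangleq(10^{-5}\epsilon)^2$, so that $240\sqrt\rho\le g$ in every round. To \emph{round} a number, vector or matrix is to move each entry to a neighboring multiple of $\rho/p$. For $G\succ0$ write $[x]_G\triangleq x/\max\{1,\|x\|_{G^{-1}}\}$.

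\begin{lemma}\label{lem:enclose}
Let $m\ge1$ and $s(m)\triangleq2mp\log(1+81N/\rho)$. There is a procedure $\textsc{Enclose}(m)$ with $O(p^2)$ working memory that reads once a stream of at most $N$ vectors of norm at most $9$. It selects at most $s(m)$ of them on arrival and returns a rounded matrix $G$ with $\rho I\preceq G\preceq83N I$. Every unselected vector has $\|x\|_{G^{-1}}\le1$, and
\begin{equation}\label{eq:enclose}
\sum_{x\ \mathrm{selected}}[x]_G[x]_G^\top\succeq m(G-2\rho I).
\end{equation}
\end{lemma}

See Appendix~\ref{app:enclose} for the proof.

Each example is \emph{active} or \emph{retired}, and all are active at first. The algorithm keeps a \emph{cache} of examples together with their positions, weights and anchors. Outside the cache, active examples have weight $1$ and retired ones have weight $0$. The algorithm also keeps a \emph{script}, which lists the rounded parameters of past rounds. Whenever an example is read, its status and, if it is active, its anchor are recomputed by replaying the script on its loss.

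Split the beginning of the stream into $2J$ consecutive blocks of $n\triangleq\lfloor N/(2J)\rfloor$ examples, and put $\nu\triangleq n/N$. The parameters $m,m'$ are set in Section~\ref{sec:analysis}.

\paragraph{\textsc{Prepare} (first pass).} While computing $q$, run $\textsc{Enclose}(m')$ on the anchors of the active examples. Cache the selected set $H$ and append the resulting matrix $K$ to the script. Retire every active example with $\|a_i\|_{K^{-1}}>1$. These examples lie in $H$ and keep their weights.

\paragraph{$\textsc{Probe}(w_j)$ (second pass).} Let $w$ be $w_j$ rounded, and let $S,S'$ be blocks $2j-1$ and $2j$. Run $\textsc{Enclose}(m)$ on the vectors $r_{i,w}$ for active $i\in S$, obtaining $G$. Put $z_i\triangleq[r_{i,w}]_G$ for active $i$ and $z_i\triangleq0$ for retired $i$. Return
\[
A_j\triangleq\frac1{2n}\sum_{i\in S'}z_i+\frac1N\sum_{i\ \mathrm{retired}}\omega_ir_{i,w}.
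\]
The second sum needs only the cache. With the probe we associate
\begin{equation}\label{eq:mu}
\mu^*\triangleq\Big(\nu\sum_{i=1}^N\omega_iz_iz_i^\top+m\rho I\Big)^{-1}e,\qquad e\triangleq\frac12\Big(\sum_{i\in S'}z_i-\nu\sum_{i=1}^N\omega_iz_i\Big),
\end{equation}
its rounding $\mu$, and the coefficients $c_i\triangleq\frac12+\ip{\mu}{z_i}$. These are not computed yet.

\paragraph{\textsc{Lift} (third pass).} Compute $\mu$ for all probes of the round at once, and round each $\theta_j$ down. Append the tuple $(w,G,\mu,\theta_j)$ of each probe to the script. With a superscript $j$ for the quantities of probe $j$, the new anchors are
\[
a_i+\frac1J\sum_j\theta_jc_i^jz_i^j\quad(i\text{ active}),\qquad a_i+\frac1J\sum_j\theta_jr_{i,w^j}\quad(i\text{ retired and cached}).
\]

\paragraph{\textsc{Drop} (third pass).} Append the pair $(w,G)$ of the last probe to the script and set $\bar w\leftarrow w$. Let $E$ be the set of active examples with $\|r_{i,w}\|_{G^{-1}}>1$. Compute
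\begin{equation}\label{eq:drop}
y\triangleq\sum_{i\in E}\omega_ia_i,\qquad M\triangleq\sum_{i\in H\setminus E}a_ia_i^\top+2m'\rho I,\qquad \eta_i\triangleq a_i^\top M^{-1}y\quad(i\in H\setminus E).
\end{equation}
Retire the examples of $E$ with weight $0$, and add $\eta_i$ to $\omega_i$ for $i\in H\setminus E$.

\subsection{Discussion}

The two linear systems have different purposes. System \eqref{eq:mu} turns a cut estimated from one block into a combination of tangent planes of the whole dataset. The sampling error is absorbed into the coefficients $c_i$ and does not enter the lower bound. System \eqref{eq:drop} replaces the pull of the dropped examples by that of cached ones. Without it, a drop could move the optimum far beyond the current scale $\Gamma$.

The method has no step size and uses no smoothness constant. It needs only an upper bound on $L$, which enters through $\log(1/\epsilon)$. The analysis allows any choice of central points, and finding one requires no data. With high probability, an average of samples from the log-concave density is central, and it can be computed in time polynomial in $d$ and $\Lambda$ \cite{bv,lv}.

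\section{Complexity Analysis}\label{sec:analysis}

\textbf{Assumptions.} The losses are arbitrary convex functions, normalized as in Section~\ref{sec:frame}. An example held in memory can be \emph{evaluated} at a point, which returns its loss and a subgradient that depends only on the example and the point. We use exact real arithmetic. The dataset is arbitrary and its order is uniformly random.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} with sequential rounds makes $O(\log(1/\epsilon))$ passes over the data, all in the same order. It stores $\mathrm{poly}(d,\Lambda)$ numbers and examples, and evaluates each example $\mathrm{poly}(d,\Lambda)$ times. With probability at least $1-\delta$ it returns a $(k,\epsilon)$-solution with
\[
k=O\big(d^{11/2}\Lambda^{13/2}\big),
\]
in which all but $\mathrm{poly}(d,\Lambda)$ weights equal $1$. All hidden constants are absolute.
\end{theorem}

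\begin{proof}
We use two lemmas, proved in Appendices~\ref{app:cut} and~\ref{app:transfer}. The first says that a round without a drop collects enough cuts for a lift.

\begin{lemma}\label{lem:cut}
There is $J=O(d\Lambda)$ with the following property. If a round of Algorithm~\ref{alg} reaches \textsc{Lift}, and its functions $A_j$ have slopes of norm at most $8$, then $\min(q+\frac1J\sum_j\theta_jA_j)\ge V+g/12$.
\end{lemma}

The second says that a probe is representative of the whole dataset, although its blocks have been used before. It requires an invariant on the weights.
\begin{quote}
(W) Every active example has nonzero weight, and $\sum_{i:\,\omega_i\ne0}(\omega_i-1)^2\le\frac14$.
\end{quote}
In particular, nonzero weights lie in $[\frac12,\frac32]$.

\begin{lemma}\label{lem:transfer}
There is $t=O(d^3\Lambda^3)$ with the following property. Let $m\triangleq2^{14}t$ and $k_0\triangleq4J(2s(m)+6t)$, and suppose $N\ge k_0$. With probability at least $1-\delta$, every probe made while the anchors are valid and \textup{(W)} holds satisfies:
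\begin{enumerate}
\item[(a)] At most $k_0$ active examples have $\|r_{i,w}\|_{G^{-1}}>1$.
\item[(b)] $\|\mu\|\le\rho^{-1/2}$, all $c_i$ lie in $[\frac14,\frac34]$, and
$\big\|\frac1N\sum_{i=1}^N\omega_ic_iz_i-\frac1{2n}\sum_{i\in S'}z_i\big\|\le\sqrt\rho$.
\end{enumerate}
\end{lemma}

Note that $k_0=O(d^5\Lambda^5)$. If $N<k_0$, returning $\omega=0$ and $w=0$ satisfies the theorem, so assume $N\ge k_0$. Set $m'\triangleq20k_0^2T^2$ and condition on the event of Lemma~\ref{lem:transfer}. Initially $f_\omega(0)=0$ and $V\ge-\frac12$, so $f_\omega(\bar w)\le V+\Gamma$. We show by induction that every round is successful and preserves (W) and the validity of the anchors. Under (W), each $A_j$ has norm at most $18$ and slope of norm at most $4$.

\emph{Lifts.} Each $z_i^j$ is a multiple of $r_{i,w^j}$ by a factor in $[0,1]$, and $\theta_j,c_i^j\in[0,1]$. So each new anchor is a convex combination of the old anchor and tangent planes. By part (b), the new $q$ differs from $q+\frac1J\sum_j\theta_jA_j$, taken with unrounded $\theta$, by an affine function of norm at most $\sqrt\rho+18\rho\le2\sqrt\rho$. By Lemma~\ref{lem:cut} and (P), $V$ rises by at least $g/12-10\sqrt\rho\ge g/24$.

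\emph{Drops: the slack outside $E$.} Since $\|w-w_j\|\le\rho$, we have $A_j(w)\le2g$ and $q(w)\le V+2g$. All values $z_i(w)$ are nonnegative, and $z_i(w)=D_i(w)$ for active $i\notin E$. Evaluating part (b) at $w$ and using $c_i\ge\frac14$ gives
\begin{equation}\label{eq:slack}
\frac1N\sum_{i\notin E}\omega_iD_i(w)\le4\big(A_j(w)+5\sqrt\rho\big)\le12g .
\end{equation}

\emph{Drops: the new weights.} By part (a), $|E|\le k_0$. Each $i\in E$ stayed active in \textsc{Prepare}, so $a_ia_i^\top\preceq K$. Hence $\|y\|_{K^{-1}}\le\frac32k_0$, and \eqref{eq:enclose} gives $M\succeq(m'-k_0)K\succeq\frac{m'}2K$. With $v\triangleq M^{-1}y$ we obtain
\begin{equation}\label{eq:eta}
\|\eta\|^2+2m'\rho\|v\|^2=y^\top M^{-1}y\le\frac{5k_0^2}{m'}=\frac1{4T^2}.
\end{equation}
There are at most $T$ drops, so their vectors $\eta$ sum to a vector of norm at most $\frac12$. This proves (W).

The affine part of $q$ changes by $\frac1N(\sum_i\eta_ia_i-y)=-2m'\rho v/N$. By \eqref{eq:eta} this has norm at most $\sqrt{10\rho}\,k_0/N\le4\sqrt\rho$. No weight more than doubles, and the weights in $E$ vanish. So \eqref{eq:slack} and (P) show that after the drop
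\[
f_\omega(w)-V\le2g+40\sqrt\rho+24g\le27g\le\Gamma/2 .
\]
This completes the induction.

\emph{Totals.} There are at most $R=O(\log(1/\epsilon))$ rounds of three passes each. At the end, $f_\omega(\bar w)\le V+\epsilon\le\min f_\omega+\epsilon$. One drop changes $\omega$ in $\ell_1$ norm by at most
\[
\tfrac32k_0+\sqrt{s(m')}\,\|\eta\|=O\big(k_0\sqrt{d\Lambda}\big),
\]
and multiplying by $T$ gives the bound on $k$. The cache holds at most $Rs(m')$ examples, and at most $Tk_0$ other weights differ from $1$. The script holds $O(RJp^2)$ numbers, and replaying it takes $O(RJ)$ evaluations.
\end{proof}

Most of the exponent $11/2$ pays for reusing one shuffle with little memory. It can be reduced if examples can be sampled and their anchors stored.

\begin{theorem}\label{thm:random}
For every $k>0$, Algorithm~\ref{alg} has a random-access implementation that returns a $(k,\epsilon)$-solution with probability at least $1-\delta$, and whose total number of evaluations is
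\[
O\Big(N\Lambda^2+\Big(d^2+\frac{Nd^{3/2}}{k}\Big)\Lambda^4\Big).
\]
\end{theorem}

See Appendix~\ref{app:random} for the proof.

Both versions can serve as the inner optimizer of BET, because a prefix of shuffled data is itself in random order. Run the sequential version on prefixes of doubling size $n$ with $\epsilon=n^{-2}$. Reaching size $n$ costs $O(n\log n)$ data accesses, with an absolute constant. By Proposition~\ref{prop:forward}, the optimization error in the original units is $\Ot(d^{11}L^2/(\lambda n^2))$. With random access and $n\ge d^2$ it is $\Ot(d^3L^2/(\lambda n^2))$, at cost $\Ot(n)$. For large $n$, both are of lower order than the tolerance $L^2/(\lambda n)$ that BET asks for.

\section{Lower Bounds}

A \emph{black-box algorithm with cache $C$} holds at most $C$ examples at a time, including the one being read. It learns about a loss only by evaluating it while it is held. It may be randomized, may store any amount of other information, and may make up to $N^3$ evaluations. This class contains both of our implementations when $N$ is large.

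\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for integers $P\ge1$ and $N\ge d\ge2$ with $P^2\log N\le cd$. For every black-box algorithm with cache $C$, there is a normalized instance on which, with probability at least $3/4$, its output is not a $(k,N^{-3})$-solution, in each of these cases:
\begin{enumerate}
\item[(a)] It makes at most $PN$ reads in any order it likes, $C\le N/d$, and $k=cd/(P^2\log N)$.
\item[(b)] It makes at most $P$ sequential passes over unshuffled data, $CP\le cN$, and $k=cN/(CP)$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:lower} for the proof. For polylogarithmically many passes in high dimension, part (a) and Theorem~\ref{thm:random} place the smallest possible reweighting between $\tilde\Omega(d)$ and $\Ot(d^{3/2})$. Part (b) shows that, with the cache and pass count of Theorem~\ref{thm:main}, a single shuffle reduces the reweighting from $N/\mathrm{poly}(d,\Lambda)$ to $\mathrm{poly}(d,\Lambda)$.

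\section{Conclusions}

Up to a few examples, every Lipschitz convex training problem has an optimizer that halves the error in a constant number of sequential passes over once-shuffled data. The result is theoretical. Its constants and its powers of $d$ are large, so it is informative only when $N$ is much larger than $d$, and we report no experiments. We have not closed the gap between the exponents $1$ and $3/2$, nor determined whether one shuffle can match random access. The lower bounds concern black-box losses and do not cover methods that exploit the explicit form of a linear predictor.

\appendix

\section{Proof Details for Theorem \ref{thm:main}}

\subsection{Proof of Lemma \ref{lem:enclose}}\label{app:enclose}

Start with $G=\rho I$. When a vector with $\|x\|_{G^{-1}}>1$ arrives, select it and add $\frac1m[x]_G[x]_G^\top$ to $G$. Each selection multiplies $\det G$ by $1+1/m\ge e^{1/(2m)}$, and always $G\preceq(\rho+81N)I$. So there are at most $s(m)$ selections.

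Let $G'$ be the final matrix. Return the matrix $G$ obtained by moving each entry of $G'+\frac\rho2I$ to the nearest multiple of $\rho/p$. Then $G'\preceq G\preceq G'+\rho I$. Enlarging the matrix decreases $\|x\|_{G^{-1}}$ and lengthens $[x]_G$. Hence unselected vectors still have $\|x\|_{G^{-1}}\le1$, and the left side of \eqref{eq:enclose} is at least $m(G'-\rho I)\succeq m(G-2\rho I)$. \qed

\subsection{Proof of Lemma \ref{lem:cut}}\label{app:cut}

Let $J$ be the least positive integer with $J\ge12d\big(1+\log(1+128\sqrt{J/\epsilon})\big)$. Then $J=O(d\Lambda)$. Write $q(w)=V+\frac12\|w-w^\circ\|^2$ and $\beta\triangleq J/g\le64J/\epsilon$. Let $\gamma$ be the Gaussian measure $\mathcal N(w^\circ,I/\beta)$, and put
\[
Z_j\triangleq\E_\gamma\exp\Big(-\frac1g\sum_{l\le j}(A_l)_+\Big).
\]
The distribution $\gamma_j$ used to choose $w_{j+1}$ has density $Z_j^{-1}\exp(-\frac1g\sum_{l\le j}(A_l)_+)$ with respect to $\gamma$. Suppose the round made $j$ probes.

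We first show $Z_j\le e^{-J/6}$. For $l\le j$ we have $A_l(w_l)\ge g$, so centrality gives $\gamma_{l-1}(A_l\ge g)\ge\frac14$. Therefore $Z_l/Z_{l-1}\le1-\frac14(1-e^{-1})\le e^{-1/6}$, which settles the case $j=J$. If $j<J$, then $q(w_{j+1})>V+g$. The halfspace $\{x:\ip{x-w_{j+1}}{w_{j+1}-w^\circ}\ge0\}$ then has $\gamma$-mass at most $e^{-\beta g}=e^{-J}$ and $\gamma_j$-mass at least $\frac14$. So $Z_j\le4e^{-J}\le e^{-J/6}$.

Next let $u$ minimize $F\triangleq q+\frac1J\sum_{l\le j}(A_l)_+$, and put $\Delta\triangleq F(u)-V$. Since $F-q$ is $8$-Lipschitz, we have $\|u-w^\circ\|\le8$ and $F(u+v)\le F(u)+16\|v\|+\frac12\|v\|^2$. Let $v\sim\mathcal N(0,I/\beta)$ and $\zeta\triangleq1/(1+16\sqrt\beta)$. Scaling the variable of integration by $\zeta$ and then applying Jensen's inequality gives
\[
Z_j\ge e^{-\beta\Delta}\,\E e^{-16\beta\|v\|}\ge e^{-\beta\Delta}\zeta^d\,\E e^{-16\beta\zeta\|v\|}\ge e^{-\beta\Delta}\zeta^de^{-\sqrt d}\ge e^{-\beta\Delta-J/12}.
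\]
The two bounds give $\Delta\ge g/12$.

Finally, optimality of $u$ provides $\theta_l\in[0,1]$ with $\theta_lA_l(u)=A_l(u)_+$ and $\nabla q(u)+\frac1J\sum_l\theta_l\nabla A_l=0$. For this $\theta$, the minimum of $q+\frac1J\sum_l\theta_lA_l$ equals $F(u)$. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

Call a triple (script, $w$, $G$) \emph{admissible} if the script has at most $R$ rounds, all matrices in the triple are at least $\rho I$, and all its numbers are multiples of $\rho/p$ of size at most $83N+\rho^{-1/2}$. A triple consists of $O(RJp^2)$ numbers, so there are $\exp(O(RJp^2\Lambda))$ admissible triples. Together with the loss $\ell_i$, a triple determines the status of example $i$ and its vector $z_i$. Neither the order of the data nor the weights enter this computation.

Fix an admissible triple and define
\[
\Sigma\triangleq\nu\sum_{i=1}^Nz_iz_i^\top,\qquad W\triangleq\Sigma+mG,\qquad x_i\triangleq W^{-1/2}z_i .
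\]
Then $\|x_i\|\le m^{-1/2}$ and $\nu\sum_ix_ix_i^\top\preceq I$.

Each block $B$ is a uniformly random set of $n$ examples. Bernstein's inequality holds for sampling without replacement by \cite[Theorem 4]{hoeffding}. It says that if $|\varphi_i|\le b$ and $\nu\sum_i\varphi_i^2\le v$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\Big|\sum_{i\in B}\varphi_i-\nu\sum_{i=1}^N\varphi_i\Big|\le\sqrt{2vt}+2bt .
\end{equation}
Let $u$ range over a $\frac14$-net of the unit sphere of size at most $9^p$. We apply \eqref{eq:bern} to three kinds of function:
\begin{itemize}
\item the indicator that $i$ is active and $\|r_{i,w}\|_{G^{-1}}>1$;
\item $\ip u{x_i}$, with $v=1$ and $b=m^{-1/2}$;
\item $\ip u{x_i}^2$, with $v=b=1/m$.
\end{itemize}
The number of triples, blocks and functions does not depend on $t$ or $m$. So some $t=O(RJp^2\Lambda)=O(d^3\Lambda^3)$ with $t\ge1$ makes all these inequalities hold at once with probability $1-\delta$. Passing from the net to the sphere costs a factor $\frac43$ for vectors and $2$ for symmetric matrices. Since $m=2^{14}t$, every block satisfies
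\begin{equation}\label{eq:conc}
\Big\|\sum_{i\in B}x_i-\nu\sum_{i=1}^Nx_i\Big\|\le2\sqrt t,\qquad\sum_{i\in B}z_iz_i^\top\preceq\Sigma+\tfrac12W .
\end{equation}

Now consider an actual probe. Its triple is admissible, by part (b) for the earlier probes. The assumption $N\ge k_0$ gives $n\ge m$ and $\nu\ge1/(4J)$.

(a) Let $\chi$ be $\nu$ times the number of examples in question. At most $s(m)$ of them lie in $S$, by Lemma~\ref{lem:enclose}. So $\chi\le s(m)+\sqrt{2\chi t}+2t\le s(m)+\chi/2+3t$, and $\chi/\nu\le k_0$.

(b) By \eqref{eq:enclose} and \eqref{eq:conc} for the block $S$, we have $mG-2m\rho I\preceq\Sigma+\frac12W$. Adding $\Sigma$ to both sides gives $W\preceq4(\Sigma+m\rho I)$. Active weights are at least $\frac12$, so the matrix inverted in \eqref{eq:mu} is at least $W/8$.

By (W) and the Cauchy--Schwarz inequality, $\|\nu\sum_i(\omega_i-1)x_i\|\le1$. Together with \eqref{eq:conc} for $S'$, this gives $\|e\|_{W^{-1}}\le2\sqrt t$. Hence $\|\mu^*\|_W\le16\sqrt t=\sqrt m/8$. Since $\|z_i\|_{W^{-1}}\le m^{-1/2}$ and $W\succeq m\rho I$,
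\[
|\ip{\mu^*}{z_i}|\le\tfrac18,\qquad\|\mu^*\|\le\tfrac18\rho^{-1/2}.
\]
Rearranging \eqref{eq:mu} and dividing by $n$ gives
\[
\frac1N\sum_{i=1}^N\omega_i\big(\tfrac12+\ip{\mu^*}{z_i}\big)z_i-\frac1{2n}\sum_{i\in S'}z_i=-\frac{m\rho}n\mu^*,
\]
which has norm at most $\sqrt\rho/8$. Rounding moves $\mu^*$ by at most $\rho$. This changes each coefficient by at most $9\rho\le\frac18$, and the first sum by at most $\frac32\cdot81\rho\le\sqrt\rho/2$. \qed

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

Store all anchors and weights, and do no rounding. In this section put
\[
t\triangleq\log\frac{R(N+J)}\delta,\qquad n\triangleq\Big\lceil\max\Big\{\frac{6Nt}J,\ 32ptT,\ \frac{48NtT\sqrt p}k\Big\}\Big\rceil .
\]
We will see that all weights stay in $[0,2]$.

\paragraph{\textsc{Prepare}.} We choose a sampling distribution $\pi$, a variant of $\ell_1$ Lewis weights \cite{lewis}. Work in the span of the vectors $v_i\triangleq\omega_ia_i$. Let $\pi$ minimize $\log\det\Phi$, where $\Phi\triangleq\sum_iv_iv_i^\top/\pi_i$, over probability vectors with all $\pi_i\ge1/(2N)$. Put $x_i\triangleq\Phi^{-1/2}v_i/\pi_i$, so that $\E_\pi xx^\top=I$.

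The derivative of $\log\det\Phi$ in $\pi_i$ is $-\|x_i\|^2$. So at the minimum, $\|x_i\|$ takes its largest value at every $i$ with $\pi_i>1/(2N)$. These indices have mass at least $\frac12$, and $\E_\pi\|x\|^2\le p$. Hence $\|x_i\|^2\le2p$ for all $i$.

\paragraph{$\textsc{Probe}(w)$.} Draw $n$ indices independently from $\pi$ and return the average $A$ of $\frac{\omega_i}{N\pi_i}r_{i,w}$. Its slope has norm at most $8$.

Put $X_i\triangleq\omega_iD_i(w)/(N\pi_i)$ and $\tau\triangleq gn/t$. If $\E_\pi\min\{X_i,\tau\}>4g$, the multiplicative Chernoff bound gives $\Pr[A(w)<g]\le e^{-t}$. Also, since $Jn\pi_i\ge3t$, index $i$ is drawn more than $2Jn\pi_i$ times in a round with probability at most $e^{-t}$. With probability $1-\delta$, none of these $R(J+N)$ bad events occurs, which we now assume.

\paragraph{\textsc{Lift}.} For each draw of $i$ in probe $j$, add $\theta_jr_{i,w_j}/(2Jn\pi_i)$ to $a_i$. The coefficients for each $i$ sum to at most $1$, so the anchors stay valid. The new $q$ is the average of $q$ and $q+\frac1J\sum_j\theta_jA_j$. By Lemma~\ref{lem:cut}, $V$ rises by at least $g/24$.

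\paragraph{\textsc{Drop}.} Set $\bar w\leftarrow w$ and find $E\triangleq\{i:X_i>\tau\}$ in one pass. Since $\E_\pi\min\{X_i,\tau\}\le4g$,
\[
\alpha\triangleq\pi(E)\le\frac{4t}n\le\frac1{8pT},\qquad\frac1N\sum_{i\notin E}\omega_iD_i(w)\le4g .
\]
Put $y\triangleq\sum_{i\in E}\pi_ix_i$ and $M\triangleq\sum_{i\notin E}\pi_ix_ix_i^\top$. Then $\|y\|\le\alpha\sqrt{2p}$ and $M\succeq(1-2p\alpha)I\succeq\frac12I$. Set the weights in $E$ to zero. For $i\notin E$, multiply $\omega_i$ by $1+\eta_i$, where $\eta_i\triangleq x_i^\top M^{-1}y$.

Because $\sum_{i\notin E}\eta_i\pi_ix_i=y$, the function $q$ does not change. We have $|\eta_i|\le4p\alpha\le1/(2T)$, so the weights stay in $[0,e^{1/2}]$ over $T$ drops. After the drop, $f_\omega(w)-V\le g+8g\le\Gamma/2$.

Finally, $\sum_{i\notin E}\pi_i\eta_i^2=y^\top M^{-1}y\le4p\alpha^2$. Since $\pi_i\ge1/(2N)$, we get $\sum_i|\eta_i|\le4N\alpha\sqrt p$ and $|E|\le2N\alpha$. So a drop changes $\omega$ in $\ell_1$ norm by at most $12N\alpha\sqrt p\le k/T$.

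All rounds are therefore successful, and the output is a $(k,\epsilon)$-solution. The number of evaluations is at most $N+R(Jn+N)$, which is the stated bound. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Notation in this section is local. We construct a random instance, so by averaging it suffices to consider deterministic algorithms.

\subsection{A hidden chain}

For an integer $h\ge3$, put $m\triangleq\lceil120h\log N\rceil$, $\tau^2\triangleq1/(6h)$ and $b\triangleq1/(8Nh)$. We will take $h=O(P)$, so that $hm\le d$ when $c$ is small. A \emph{chain} acts on $y=(y_1,\dots,y_h)\in(\R^m)^h$. Draw $v_1,\dots,v_h$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Let $\mathcal K_j$ be the convex hull of $bv_j$ and the ball of radius $\tau b$ about the origin. With $x_0\triangleq b$ and $x_j\triangleq\ip{v_j}{y_j}$, define the \emph{wall} and the \emph{links}
\[
W(y)\triangleq\max_j\operatorname{dist}(y_j,\mathcal K_j),\qquad A_j(y)\triangleq\tfrac12(x_{j-1}-x_j)-\tau^2b .
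\]
The examples of the chain are divided into more than $h$ \emph{runs} of identical examples. Each link has a random \emph{owner} among the runs, chosen independently. The loss of an example is the maximum of $W$ and the links its run owns. It is convex, nonnegative and $1$-Lipschitz. An evaluation returns the gradient of the first maximizing piece, with the distance pieces listed first and gradient $0$ for a distance that vanishes.

Call $y_j$ \emph{quiet} if $|x_j|\le\tau\|y_j\|$. In that case its projection on $\mathcal K_j$ is its projection on the ball. Indeed, if $\|y_j\|>\tau b$ and $u=y_j/\|y_j\|$, then $\ip uz\le\tau b$ for all $z\in\mathcal K_j$. So the $j$th distance and its gradient do not depend on $v_j$, and
\begin{equation}\label{eq:quiet}
|x_j|\le\tau^2b+\tau W(y).
\end{equation}
If $j\ge2$ and both $y_{j-1}$ and $y_j$ are quiet, then $A_j\le W$, so link $j$ does not affect the answer.

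Consider an idealized oracle that keeps a \emph{level} $l$ for each chain, initially $0$. It answers an evaluation as though all $y_j$ with $j>l$ were quiet. If the example belongs to the owner of link $l+1$, it also reveals this fact and $v_{l+1}$, and raises the level by one.

Under this oracle, the vectors $v_j$ with $j>l$ are independent of the history. By Hoeffding's inequality, each corresponding $y_j$ fails to be quiet with probability at most $2e^{-m\tau^2/2}\le2N^{-10}$. Take a union bound over all evaluations and the output. Except with probability $4N^{-6}$, the real and idealized answers agree, and the output has $y_h$ quiet in every chain that has not reached level $h$. Call such chains \emph{unfinished}. Note also that when level $l$ is reached, the owner of link $l+1$ is independent of the history. During that level, the answers only rule out the runs that have been evaluated.

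Suppose an unfinished chain has distinct owners, and all its runs have total weight at least $\frac12$. By \eqref{eq:quiet}, at the output
\[
\sum_jA_j=\tfrac12(b-x_h)-h\tau^2b\ge\tfrac b4-W .
\]
The owners and one further run thus have total weighted loss at least $\frac12(W+\sum_jA_j)\ge b/8$. At $y=(bv_1,\dots,bv_h)$ all losses of the chain vanish, and the regularizer equals $hb^2/2=b/(16N)$. Different chains will use disjoint coordinates and examples, so $f_\omega$ is separable. The error of the output is therefore at least
\begin{equation}\label{eq:gap}
\frac b{8N}-\frac b{16N}=\frac1{128N^2h}>N^{-3},
\end{equation}
where we used $N\ge hm$. Examples outside all chains have loss zero.

\subsection{Arbitrary access}

Take $h=1280P$ and $r=\lfloor d/(hm)\rfloor$ independent chains. Each has $n=\lfloor N/r\rfloor$ runs consisting of one example, and uniformly random owners. Then $n\ge hm$ and $n\ge80C$. Two owners in a chain coincide with probability at most $h^2/(2n)\le1/240$.

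Call a level \emph{short} if it ends after at most $n/40$ distinct examples of the chain have been evaluated during it. This has probability at most $1/40$. A completed level that is not short takes more than $n/40-C\ge n/80$ reads of the chain's examples. So finishing a chain within $nh/160=8Pn$ reads requires at least $h/2$ short levels. By Markov's inequality this has probability at most $1/20$.

Apply Markov's inequality again. With probability at least $1-4(\frac1{20}+\frac1{240})>0.78$, at most $r/4$ chains have coinciding owners or finish within $8Pn$ reads. Since $8Pn\ge4PN/r$, at most $r/4$ chains receive more reads than that. So at least $r/2$ chains are unfinished and have distinct owners.

If $\|\omega-\mathbf 1\|_1\le r/4$, then in one of these chains all weights are at least $\frac12$, and \eqref{eq:gap} applies. Since $r=\Omega(d/(P^2\log N))$, this proves (a).

\subsection{Unshuffled passes}

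Take one chain with $h=2P+1$. Divide the stream into $h$ segments, placed in the order $h,h-1,\dots,1$. Each segment consists of $100C$ runs of length $s\triangleq\lfloor N/(100Ch)\rfloor\ge1$. The owner of link $j$ is a uniformly random run of segment $j$.

Call link $j$ \emph{lucky} if level $j-1$ is reached and the cache holds an example of its owner at that moment. This has probability at most $1/100$. So with probability at least $0.98$, fewer than $h/2$ links are lucky.

To pass an unlucky link $j$, the algorithm must read from segment $j$ while at level $j-1$. Later links lie earlier in the stream, so these reads fall in different passes for different unlucky links. Finishing would take more than $h/2>P$ passes, so the chain is unfinished.

If $\|\omega-\mathbf 1\|_1\le s/2$, every run has total weight at least $\frac12$, and \eqref{eq:gap} applies. Since $s=\Omega(N/(CP))$, this proves (b). \qed

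\end{document}
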